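# Newton-like methods with frozen derivatives and their sequences of convergence orders

Claude

*Autonomous unpublished manuscript*

**Abstract** The multistep method of Sharma, Argyros and Kumar appends $q$ frozen steps to a scheme of order $p\ge3$, and was stated to have order $p+3q$. We ask how its exact order $\rho_q$, the lowest degree in its error equation, depends on $q$ for a fixed $C^\infty$ system with a simple zero. In $\mathbb R^m$, either $\rho_q$ grows at least exponentially, or $\rho_q-\gamma q$ is eventually periodic for a rational gain $\gamma\ge2$ with denominator at most $m$. A finite gain is an integer when the zero is a nondegenerate minimum of a potential. Converses are proved for the inner scheme consisting of two Newton steps. An integer sequence of subexponential growth occurs in finite dimension if and only if $\rho_0\ge4$ and its increments are at least two and eventually periodic. In Hilbert space periodicity is not required. For $m\ge2$, every rational $\gamma\geq 2$ with denominator at most $m$, other than $2+1/m$, is the gain of a polynomial system in $\mathbb R^m$. The remaining value is impossible for $m=2,3$ and is left undecided for $m\ge4$.

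**Keywords** Newton-like methods · Frozen derivative · Order of convergence · Newton polygon · Linear recurrence · Banach space

**Mathematics Subject Classification** 65H10 · 65J15 · 41A25 · 11B37

## 1 Introduction

A standard way to raise the order of an iterative method is to reuse its derivatives in several further steps. Consider an equation $F(x)=0$, where $F$ is a $C^\infty$ map from an open subset of a real Banach space into another such space. Let $x^*$ be a simple zero, so that $F'(x^*)$ has a bounded inverse. The basic iteration is Newton's method
$$y=x-F'(x)^{-1}F(x).\tag{1}$$
Its frozen versions go back to Traub [16] and Shamanskii [13]. For these and for later schemes, see for example [8, 15], the order is stated as a linear function of the number of steps, with an integer slope.

Sharma, Argyros and Kumar [14] introduced the iteration $x\mapsto M_q(x)=z^{(q)}$ given by
$$z^{(0)}=\varphi(x),\qquad z^{(i+1)}=z^{(i)}-\psi(x)F(z^{(i)}),\quad i=0,\dots,q-1,\tag{2}$$
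where
$$\psi(x)=\Big(-I+\frac32F'(y)^{-1}F'(x)+\frac12F'(x)^{-1}F'(y)\Big)F'(x)^{-1}.$$
Here $\varphi$ is any scheme of order $p\ge3$, which we assume to be $C^\infty$ near $x^*$. Their principal choice is
$$\varphi(x)=y-F'(y)^{-1}F(y).\tag{3}$$
Theorem 2 of [14] gives the order as $p+3q$. This is a valid lower bound for one equation. For systems the Taylor coefficients are multilinear maps (see [6]), and only $p+2q$ can be guaranteed, as Example 2 below shows.

In this paper we fix the system and ask which laws the order can follow as $q$ increases. Put
$$\rho_q=\sup\big\{r:\ \|M_q(x)-x^*\|=O(\|x-x^*\|^r)\text{ as }x\to x^*\big\}.$$
Thus $\rho_q$ is the degree of the first nonzero Taylor term of $M_q-x^*$, or $\infty$ if there is none. It is the order of the error equation, and individual orbits may converge faster. We call $(\rho_q)_{q\ge0}$ the *order sequence*. The limit $\gamma=\lim\rho_q/q$, when it exists, is the *gain*.

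The law need not be linear. With (3), the system
$$x_1+x_2^2=0,\qquad x_2+x_3^2=0,\qquad x_3+x_1^3=0$$
has the orders $4,7,9,12,14,17,\dots$ at the origin, so its gain is $5/2$. We show that periodic increments are the general rule in finite dimension, unless the orders grow exponentially. We also show that every pattern allowed by this rule and by two elementary inequalities occurs.

We know of no earlier description of the order sequences of a frozen-derivative method. The recent barriers of Colbrook [3] and Castro Marín [2] bound the order that can be guaranteed over a class of problems, and do not describe the order on a given system.

Several of our tools come from elsewhere.

- The proof of Theorem 1 adapts Perron's theorem on perturbed difference equations (see [11]), using ultrametric spectral splittings as in [5].
- Garoufalidis [4] used the Skolem–Mahler–Lech theorem to obtain periodicity for the degrees of recurrent sequences.
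- Theorem 2 rests on the mechanism behind Rellich's theorem on symmetric perturbations [12].
- The weights in Sect. 4 are a device of min-plus perturbation theory [1].

In Sect. 2 we prove the dichotomy in $\mathbb R^m$ and its refinement for gradient systems. In Sect. 3 we prove the converse, both in Banach space and in finite dimension. Sect. 4 contains examples with prescribed gains. In Sect. 5 we apply these results to find the gains available in each dimension, up to one value, and to relate the formula $4+3q$ to the Skolem problem.

## 2 Convergence-I

After a translation and multiplication of $F$ by $F'(x^*)^{-1}$, we may assume that $x^*=0$ and $F'(0)=I$. Write $F(x)=x+R(x)$ and $N=R'$. Then (1) becomes
$$(I+N(x))\,y=N(x)x-R(x).\tag{4}$$
Put
$$P=I-F'(x)^{-1}F'(y)=(I+N(x))^{-1}(N(x)-N(y)).$$
Since $F'(x)^{-1}=(I-P)F'(y)^{-1}$, we have $\psi=(I+\frac12P^2)F'(y)^{-1}$. Hence
$$E:=I-\psi=\Big(N(y)-\frac12P^2\Big)(I+N(y))^{-1},\tag{5}$$
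$$z^{(q+1)}=Ez^{(q)}-\psi R(z^{(q)}).\tag{6}$$
Now $E=O(\|x\|^2)$ and $R(z)=O(\|z\|^2)$. In any Banach space it follows that
$$\rho_{q+1}\ge\rho_q+2.\tag{7}$$

For the rest of this section the space is $\mathbb R^m$. Let $e=(e_1,\dots,e_m)$ be a vector of indeterminates, let $\mathbb F=\mathbb R(e_1,\dots,e_m)$, and let $K=\mathbb F((t))$. Denote by $v$ the order in $t$. For a vector or a matrix, $v$ is the minimum over the entries.

We substitute $x=te$ in all Taylor series. Then $E$ is a matrix over $K$ with $v(E)\ge2$, and $z^{(q)}$ becomes a vector $\zeta_q\in K^m$ with $v(\zeta_q)=\rho_q$. Equation (6) reads
$$\zeta_{q+1}=E\zeta_q+r_q,\qquad v(r_q)\ge2\rho_q.\tag{8}$$

We use two known facts.

- The valuation of the complete field $K$ extends uniquely to its algebraic closure [9, Ch. II]. In particular, the roots of an irreducible polynomial over $K$ have equal valuations.
- (Skolem–Mahler–Lech [7].) For a linear recurrence sequence over a field of characteristic zero, the set of indices at which it vanishes is eventually periodic.

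The valuations of the eigenvalues of $E$ will be called its *slopes*. They are all at least $2$, and a zero eigenvalue has slope $\infty$.

**Theorem 1** *Suppose that*

*(i) $F$ is $C^\infty$ near a simple zero $x^*\in\mathbb R^m$;*

*(ii) $\varphi$ is $C^\infty$ near $x^*$ and has order at least three.*

*Then exactly one of the following holds.*

*(a) All $\rho_q$ are finite, and $\rho_q-\gamma q$ is eventually periodic for some finite slope $\gamma$ of $E$. The number $\gamma$ is rational, is at least $2$, and has denominator at most $m$.*

*(b) There is $c>0$ such that $\rho_q\ge c\,2^{q/m}$ for all $q$.*

*If all slopes and all $\rho_q$ are finite, then (a) holds.*

*Proof* The two cases exclude each other. If some $\zeta_q$ vanishes, so do all later ones, and (b) holds. Assume therefore that no $\zeta_q$ vanishes.

*Step 1: splitting by slopes.* Group the irreducible factors of the characteristic polynomial of $E$ by slope. This gives an invariant decomposition $K^m=\bigoplus_\mu V_\mu$, with $E^m=0$ on $V_\infty$. For finite $\mu$,
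$$\mu\dim V_\mu=v(\det E|_{V_\mu})\in\mathbb Z.$$
Thus $\mu=a/d$ with $d\le m$.

The eigenvalues of $B=t^{-a}E^d|_{V_\mu}$ have valuation zero. Its characteristic polynomial therefore has coefficients in $\mathbb F[[t]]$ and a unit constant term. By the Cayley–Hamilton theorem, every positive or negative power of $B$ is an $\mathbb F[[t]]$-linear combination of finitely many fixed powers. Consequently
$$v(E^qw)=v(w)+\mu q+O(1)\tag{9}$$
uniformly in $q\in\mathbb Z$ and $0\ne w\in V_\mu$.

Fix $\Lambda>0$ larger than every finite slope. Define
$$v_\mu(w)=\min_{q\in\mathbb Z}\big(v(E^qw)-\mu q\big)\ \text{ on }V_\mu,\qquad v_\infty(w)=\min_{q\ge0}\big(v(E^qw)-\Lambda q\big)\ \text{ on }V_\infty.$$
These functions satisfy the ultrametric inequality and differ from $v$ by bounded amounts. Moreover,
$$v_\mu(Ew)=v_\mu(w)+\mu\quad(\mu<\infty),\qquad v_\infty(Ew)\ge v_\infty(w)+\Lambda.$$

Let $\zeta_q^\mu$ be the component of $\zeta_q$ in $V_\mu$, and put
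$$\sigma_\mu(q)=v_\mu(\zeta_q^\mu),\qquad\sigma(q)=\min_\mu\sigma_\mu(q).$$
Then $\sigma(q)=\rho_q+O(1)$. By (8), there is a constant $C$ such that
$$v_\mu(r_q^\mu)\ge2\sigma(q)-C\quad\text{for all }\mu,\ q.$$
By (7), we have $2\sigma(q)-C>\sigma(q)+\Lambda$ for all large $q$. Only such $q$ are considered below.

*Step 2: selection of a slope.* Let $\mu(q)$ be the least slope with $\sigma_{\mu(q)}(q)=\sigma(q)$. If $\mu=\mu(q)$ is finite, then (8) gives
$$\sigma_\mu(q+1)=\sigma(q)+\mu,\qquad\sigma_\nu(q+1)>\sigma(q)+\mu\quad(\nu>\mu).$$
Hence $\mu(q+1)\le\mu(q)$, and this inequality is trivial if $\mu(q)=\infty$. Thus $\mu(q)$ is eventually equal to a fixed slope $\gamma$. From then on,
$$\sigma(q+1)=\sigma(q)+\gamma\ \text{ if }\gamma<\infty,\qquad\sigma(q+1)\ge\sigma(q)+\Lambda\ \text{ if }\gamma=\infty.\tag{10}$$

We claim that, for each slope $\nu<\gamma$ and all large $q$,
$$\sigma_\nu(q)+\nu\ge2\sigma(q)-C.\tag{11}$$
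Suppose that (11) fails at a large $q$. Then $\sigma_\nu(q+1)=\sigma_\nu(q)+\nu$, so by (10) it also fails at $q+1$. By induction, $\sigma_\nu$ increases by $\nu$ at every later step. But $\sigma$ increases by at least $\min(\gamma,\Lambda)>\nu$, which contradicts $\sigma_\nu\ge\sigma$.

*Step 3: the case $\gamma=\infty$.* Iterating (8) gives
$$v(\zeta_{q+m}-E^m\zeta_q)\ge2\rho_q.$$
The operator $E^m$ annihilates $\zeta_q^\infty$, and (11) bounds all other components of $\zeta_q$. Therefore $\rho_{q+m}\ge2\rho_q-C'$ for a constant $C'$ and large $q$. Since $\rho_q\to\infty$, this proves (b). This case cannot arise if all slopes are finite.

*Step 4: reduction to a linear recurrence.* Let $\gamma<\infty$. By (10), $\sigma(q)-\gamma q$ is eventually constant. We show that
$$\sigma_\nu(q)-\sigma(q)\to\infty\qquad(\nu\ne\gamma).$$
For $\nu<\gamma$ this follows from (11). For $\nu>\gamma$, the difference $b(q)=\sigma_\nu(q)-\sigma(q)$ is nonnegative and satisfies
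$$b(q+1)\ge\min\big\{b(q)+\min(\nu,\Lambda)-\gamma,\ \ \sigma(q)-C-\gamma\big\}.$$
Hence $b(q)\to\infty$.

Next put $\eta_q=E^{-q}\zeta_q^\gamma\in V_\gamma$. Then
$$v_\gamma(\eta_{q+1}-\eta_q)\ge2\sigma(q)-C-\gamma(q+1)\to\infty.$$
So $\eta_q$ converges to some $\eta\in V_\gamma$. The limit is nonzero because $v_\gamma(\eta_q)$ is eventually constant. It follows that $v(\zeta_q-E^q\eta)-\gamma q\to\infty$. In view of (9),
$$\rho_q=v(E^q\eta)\quad\text{for all large }q.\tag{12}$$

*Step 5: periodicity.* Write $\gamma=a/d$ and $B=t^{-a}E^d|_{V_\gamma}$. Fix $0\le j<d$ and put $w_l=B^lE^j\eta$. By (9), there are integers $J_0,J_1$ with $J_0\le v(w_l)\le J_1$ for all $l$.

The vectors $w_l$ satisfy a monic linear recurrence with coefficients in $\mathbb F[[t]]$. Reduce them modulo $t^{J_1+1}$. A block of consecutive terms then lies in a finite-dimensional $\mathbb F$-space, and is advanced by an $\mathbb F$-linear map.

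Hence, for $J_0\le i\le J_1$, the coefficient of $t^i$ in each coordinate of $w_l$ is a linear recurrence sequence over $\mathbb F$. The zero sets of these finitely many sequences determine $v(w_l)$. By the Skolem–Mahler–Lech theorem, $v(w_l)$ is eventually periodic. Since $v(E^{dl+j}\eta)=al+v(w_l)$, equation (12) proves (a). □

For minimization problems neither fractions nor oscillations survive.

**Theorem 2** *In addition to the hypotheses of Theorem 1, let $F=\nabla f$, with $\nabla^2f(x^*)$ positive definite. In case (a), the gain $\gamma$ is an integer and $\rho_q-\gamma q$ is eventually constant.*

*Proof* A linear change of variables in $f$ gives $F'(0)=I$ and keeps all Jacobians symmetric. The matrix
$$\psi=-F'(x)^{-1}+\frac32F'(y)^{-1}+\frac12F'(x)^{-1}F'(y)F'(x)^{-1}$$
is then symmetric, and so is $E$.

A sum of squares of elements of $\mathbb F$, not all zero, is nonzero. Thus $v(u^Tu)=2v(u)$ for $u\in K^m$. For $u_q=E^q\eta$ we have $u_{q+1}^Tu_{q+1}=u_q^Tu_{q+2}$, whence
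$$2v(u_{q+1})\ge v(u_q)+v(u_{q+2}).$$
The increments of $v(u_q)$ are therefore nonincreasing integers, bounded below by $2$. They are eventually constant, and (12) completes the proof. □

## 3 Convergence-II

From now on the inner scheme is (3), so that $\rho_0\ge4$. The converse of Theorem 1 rests on a system for which the method can be computed exactly.

**Lemma 1** *Let $U$ be a real Hilbert space. Let $B(s)=O(s^2)$ be an analytic family of bounded operators on $U$, and let $\xi(s)=O(s^4)$ be a $U$-valued polynomial. There is an analytic map $F$ near the origin of $\mathbb R^3\times U^2$, with $F(0)=0$ and $F'(0)=I$, such that $\rho_q$ is the order of vanishing of $B(s)^q\xi(s)$ at $s=0$.*

*If $U=\mathbb R^d$ and $B$ is polynomial, then $F$ is polynomial. Its coefficients are rational if those of $B$ and $\xi$ are.*

*Proof* On $U^2$ define
$$S(s)(u',u'')=\big(s^{-1}B(s)u'',\ su'\big).$$
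Then $S(0)=0$ and $S^2=\operatorname{diag}(B,B)$. For $s\in\mathbb R$, $w\in\mathbb R^2$ and $u\in U^2$, put
$$F(s,w,u)=\big(s,\ w_1+s^2,\ w_2+s^3,\ u+S(s)u+h(w)\big),$$
where $h$ is a polynomial without constant or linear terms.

The first Newton step gives $y=(0,\bar w,\bar u)$ with $\bar w=(s^2,2s^3)$. The second gives
$$z^{(0)}=\big(0,\ 0,\ h'(\bar w)\bar w-h(\bar w)\big).$$
A monomial $w_1^iw_2^j$ of $h$ contributes $(i+j-1)2^js^{2i+3j}$ to the last component. Every integer at least $4$ has the form $2i+3j$ with $i,j\geq 0$ and $i+j\ge2$. We may therefore choose $h$ so that this component equals $(\xi(s),0)$.

On the subspace $\{s=0,\ w=0\}$ the map $F$ is the identity. This subspace is invariant under $F'(x)$ and $F'(y)$, which act on it as $I+S(s)$ and $I$. By (5) and (6), every $z^{(q)}$ lies in it and equals
$$\Big(-\frac12\Big)^q(I+S(s))^{-2q}\big(B(s)^q\xi(s),\,0\big).$$
Since $I+S(s)\to I$ as $s\to0$, the assertion follows. □

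**Theorem 3** *Let $(\rho_q)_{q\ge0}$ be a sequence of positive integers, and let $\varphi$ be given by (3).*

*(i) The sequence is the order sequence at a simple zero of a $C^\infty$ map between Banach spaces if and only if*
$$\rho_0\ge4,\qquad\rho_{q+1}-\rho_q\ge2\quad(q\ge0).\tag{13}$$
*The map can then be chosen analytic near the origin of $\ell^2$.*

*(ii) Suppose that $\log\rho_q=o(q)$. The sequence is the order sequence at a simple zero of a $C^\infty$ system in some $\mathbb R^m$ if and only if (13) holds and $\rho_{q+1}-\rho_q$ is eventually periodic. The system can then be chosen polynomial.*

*Proof* Necessity follows from (7) and Theorem 1.

For sufficiency in (i), let $\epsilon_0,\epsilon_1,\dots$ be an orthonormal basis of $U=\ell^2$. Set
$$B(s)\epsilon_q=s^{\rho_{q+1}-\rho_q}\epsilon_{q+1},\qquad\xi(s)=s^{\rho_0}\epsilon_0.$$
Each Taylor coefficient of $B$ has norm at most one, so $B$ is analytic for $|s|<1$. Since $B^q\xi=s^{\rho_q}\epsilon_q$, Lemma 1 applies.

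For (ii), suppose that the increments have period $T$ from the index $Q$ on. Use the same formulas on the space with basis $\epsilon_0,\dots,\epsilon_{Q+T-1}$, reading $\epsilon_{Q+T}$ as $\epsilon_Q$. □

In particular, every real number $\gamma\ge2$ is a gain in Hilbert space. Growth such as $\rho_q\sim q^2$ also occurs there, although it occurs in no finite dimension.

## 4 Examples

The construction above uses many variables. Here we obtain prescribed gains in small dimension. All orders are computed exactly.

Write $u\circ w=F''(0)(u,w)$ and $L_uw=u\circ w$. By (4), $y=\frac12x\circ x+O(t^3)$. Hence (5) gives
$$E=t^2A+O(t^3),\qquad A=\frac12\big(L_{e\circ e}-L_e^2\big),\qquad Ae=0.\tag{14}$$

**Lemma 2** *Adding to $F$ a homogeneous polynomial map $\delta$ of degree $j\ge3$ changes $E$ by*
$$(j-1)L_{\delta(x)}-\frac12\big(L_x\delta'(x)+\delta'(x)L_x\big)+O(t^{j+1}).\tag{15}$$

*Proof* By (4) and Euler's identity, $y$ changes by $(j-1)\delta(x)+O(t^{j+1})$. Since $2j-2\ge j+1$, the matrix $N(y)$ changes by $(j-1)L_{\delta(x)}+O(t^{j+1})$. Also $P=L_x+O(t^2)$, and $P$ changes by $\delta'(x)+O(t^j)$. Substitution in (5) gives (15). □

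Given real weights $\pi_1,\dots,\pi_m$, define
$$v_\pi(w)=\min_i\big(v(w_i)-\pi_i\big),\qquad v_\pi(B)=\min_{i,l}\big(v(B_{il})-\pi_i+\pi_l\big).$$
The value on a product is at least the sum of the values on its factors. Entries that attain the minimum are called *leading*.

**Example 1 (integer gains).** Let $m=1$ and $f(s)=s+\frac12s^2+\cdots$. Denote the corresponding $E$ by $E_f$. By (14), $E_f=O(s^3)$. By (15), adding $cs^j$ to $f$ changes $E_f$ by $-cs^j+O(s^{j+1})$. For each integer $r\ge3$ and each $\kappa\ne0$ we can thus choose a polynomial $f$ with
$$E_f=\kappa s^r+O(s^{r+1}).$$

Here $z^{(0)}=s^4/8+\cdots$, and the two terms in (6) begin with $\kappa s^rz^{(q)}$ and $-\frac12(z^{(q)})^2$. While $\rho_q<r$, the order doubles and the leading coefficient does not depend on $\kappa$. If $\rho_q=r$, the two terms cancel to leading order for only one value of $\kappa$, which we avoid. Once $\rho_q>r$, every step adds $r$. All orders are therefore finite, and the gain is $r$.

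Continuing the choice of coefficients indefinitely gives a formal series with $E_f=0$. By Borel's lemma it is the Taylor series of a $C^\infty$ function. For this function $\rho_q=2^{q+2}$, so case (b) of Theorem 1 occurs with finite orders.

**Example 2 (gain two).** Let $F=(x_1+x_2^2,\ x_2+x_1^2)$. Then $\zeta_0=t^4(e_1^4,e_2^4)^T+O(t^5)$ and
$$A=2\begin{pmatrix}-e_1e_2&e_1^2\\e_2^2&-e_1e_2\end{pmatrix},\qquad A^2=-4e_1e_2A.$$
Since $A(e_1^4,e_2^4)^T\ne0$, equation (8) gives $\rho_q=4+2q$.

**Example 3 (gain $2+1/(m-1)$).** Let $m\ge3$ and
$$F_i=x_i+x_{i+1}^2\quad(i<m),\qquad F_m=x_m+x_1^3.$$
We show that
$$\rho_q=4+2q+\Big\lfloor\frac{q+1}{m-1}\Big\rfloor.\tag{16}$$

Put $n=m-1$, $\theta=1/n$ and $\gamma=2+\theta$. Take the weights $\pi_i=i\theta$ for $i\le n$, and $\pi_m=1+\theta/2$. Any two of them differ by less than one.

By (4), $v(y_i)=2$ for $i\le n$ and $v(y_m)=3$. A second application of (4) shows that the first $n-1$ components of $\zeta_0$ have valuation $4$, and the last two have valuation $6$. Thus
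$$v_\pi(\zeta_0)=4-(n-1)\theta,$$
and only the component $n-1$ is leading.

The nonzero entries of $N(x)$ and $N(y)$ have the following weighted valuations.

| Entry | $(i,i+1)$, $i<n$ | $(n,m)$ | $(m,1)$ |
|---|---|---|---|
| $N(x)$ | $1+\theta$ | $\gamma/2$ | $\gamma/2$ |
| $N(y)$ | $\gamma$ | $3+\theta/2$ | $3+\theta/2$ |

By (5), $E=N(y)-\frac12N(x)^2$ up to terms with $v_\pi\ge3\gamma/2$. Hence $v_\pi(E)=\gamma$. The leading entries of $E$ are exactly $(i,i+1)$ for $i<n$, and $(n,1)$.

We may write $R(\zeta_q)=H_q\zeta_q$ with $v(H_q)\ge4$. Then $v_\pi(\psi H_q)>3>\gamma$, so the nonlinear term in (6) is never leading. By induction,
$$v_\pi(\zeta_q)=4-(n-1)\theta+\gamma q.$$
The only leading component of $\zeta_q$ has the index $i_q\in\{1,\dots,n\}$ with $i_q\equiv n-1-q\pmod n$. Its valuation is $v_\pi(\zeta_q)+i_q\theta$, which equals the right side of (16).

No other component has smaller valuation, because valuations are integers and the weights differ by less than one. This proves (16).

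**Example 4 (gain $2+a/m$).** Let $a,m\ge2$ be integers, not both equal to $2$. Put $n=m-1$, $\theta=a/m$ and $\gamma=2+\theta$. Note that $a+1>\gamma$. We construct a polynomial system in $\mathbb R^m$ with gain $\gamma$.

Write $x=(s,u)\in\mathbb R\times\mathbb R^n$, and let $\epsilon_1,\dots,\epsilon_n$ be the standard basis of the second factor. Define $J\epsilon_1=0$, $J\epsilon_i=\epsilon_{i-1}$ for $i>1$, and $Q=I+J$. Take a polynomial $f$ from Example 1 with $r>\gamma$, and put
$$F^0(s,u)=\big(f(s),\ (f'(s)I+sJ)u+\tau s^3\epsilon_n\big).$$
For this map,
$$L_x(s',u')=\big(ss',\ Q(su'+s'u)\big).$$

We compute the matrix $E^0$ of $F^0$ in the basis $\epsilon_1,\dots,\epsilon_n,e$ of $K^m$. The last basis vector has index $m$. This change of basis does not involve $t$, so it preserves $v$.

The span of the $\epsilon_i$ is invariant under $E^0$. On it, $E^0$ is a polynomial in $J$ with constant term $E_f$, and its terms of degree two are $-\frac12s^2(J+J^2)$. On the quotient, $E^0$ acts as $E_f$. By (14), column $m$ has valuation at least $3$.

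By (15), the term $\tau s^3\epsilon_n$ contributes
$$\tfrac12\tau s^4(Q-3I)\epsilon_n+O(t^5)$$
to $E^0x$. We can therefore fix $\tau$ so that $v(E^0_{nm})=3$.

We now add a coupling from $u$ back to $s$. Put $\xi_0=0$ and $\xi_i(x)=(c_is,P_iu)$ for $1\le i\le n$, where
$$c_1=\tfrac12,\qquad P_1=(Q+I)^{-1}(I-c_1Q),$$
$$c_i=-\tfrac12c_{i-1},\qquad P_i=-(Q+I)^{-1}(c_iQ+P_{i-1})\quad(i>1).$$
The $P_i$ are polynomials in $J$. Since $L_x\xi_i=s\big(c_is,\ Q(P_i+c_iI)u\big)$, these definitions give
$$L_x\xi_i+s\xi_i+s\xi_{i-1}=\begin{cases}sx,&i=1,\\0,&i>1.\end{cases}\tag{17}$$

Let $F=F^0+\delta$, where
$$\delta(x)=\kappa s^{a-1}\sum_{i=1}^nu_i\,\xi_i(x).$$
The map $\delta$ is homogeneous of degree $a+1$, so $v(E-E^0)\ge a+1$. Moreover,
$$\delta'(x)(0,w)=\kappa s^{a-1}\Big(\sum_iw_i\xi_i+\big(0,\sum_iu_iP_iw\big)\Big),\qquad L_x(0,w)=(0,sQw).$$
Using $(Qw)_i=w_i+w_{i+1}$ with $w_{n+1}=0$, together with (15) and (17), we obtain
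$$(E-E^0)(0,w)=-\frac\kappa2s^aw_1\,x+(0,Tw)+O(t^{a+2})w.\tag{18}$$
Here $T$ is a polynomial in $J$ whose coefficients have valuation at least $a+1$.

The Taylor coefficients of each $M_q$ are polynomials in $\kappa$. For $\kappa=0$, the first component of $M_q$ is the scalar method for $f$, whose orders are finite. Hence, outside a countable set of values of $\kappa$, all $\rho_q$ are finite and $v(E_{nm})=3$. Fix such a $\kappa\ne0$.

Take $\pi_i=i\theta$ for $i\le n$, and $\pi_m=a-1$. The description of $E^0$ and (18) give the following bounds.

| Entry $(i,l)$ | $v(E_{il})$ | $\gamma+\pi_i-\pi_l$ |
|---|---|---|
| $(l-1,l)$, $2\le l\le n$ | $=2$ | $=2$ |
| $(n,m)$ | $=3$ | $=3$ |
| $(m,1)$ | $=a+1$ | $=a+1$ |
| $i=l$ | $\ge\min(r,a+1)$ | $=\gamma$ |
| $i+2\le l\le n$ | $\ge2$ | $<2$ |
| $l<i\le n$ | $\ge a+2$ | $<a+2$ |
| $i=m$, $2\le l\le n$ | $\ge a+1$ | $<a+1$ |
| $i<n$, $l=m$ | $\ge3$ | $<3$ |

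Thus $v_\pi(E)=\gamma$, so all slopes are at least $\gamma$. The leading entries are those in the first three rows of the table, and they form one cycle through all $m$ indices. The expansion of $\det E$ therefore has exactly one term of least valuation, and $v(\det E)=m\gamma$. Hence every slope equals $\gamma$. By Theorem 1, the gain is $\gamma$.

**Table 1** Orders of method (2) with inner scheme (3)

| $q$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Formula $4+3q$ of [14] | 4 | 7 | 10 | 13 | 16 | 19 | 22 |
| Example 1, $E_f=0$ | 4 | 8 | 16 | 32 | 64 | 128 | 256 |
| Example 2 | 4 | 6 | 8 | 10 | 12 | 14 | 16 |
| Example 3, $m=3$ | 4 | 7 | 9 | 12 | 14 | 17 | 19 |
| Example 3, $m=4$ | 4 | 6 | 9 | 11 | 13 | 16 | 18 |

## 5 Applications

Let $\Gamma_m$ be the set of finite gains of method (2), (3) at simple zeros of $C^\infty$ systems in $\mathbb R^m$. Let $\mathcal R_m$ be the set of rational numbers $\gamma\ge2$ with denominator at most $m$.

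**Theorem 4** *We have $\Gamma_1=\{3,4,5,\dots\}$. For $m\ge2$,*
$$\mathcal R_m\setminus\{2+1/m\}\ \subseteq\ \Gamma_m\ \subseteq\ \mathcal R_m,$$
*and every value in the set on the left is attained by a polynomial system. For $m=2$ and $m=3$,*
$$\Gamma_m=\mathcal R_m\setminus\{2+1/m\}.$$

*Proof* Theorem 1 gives $\Gamma_m\subseteq\mathcal R_m$. For $m=1$ we have $A=0$, and Example 1 determines $\Gamma_1$.

Appending an equation $x_{m+1}=0$ does not change the orders. Examples 1 and 2 therefore give all integers at least $2$ in every dimension $m\geq 2$. Now let $\gamma=2+a/d$, where $a/d$ is in lowest terms and $2\le d\le m$. If $a\ge2$, use Example 4 in dimension $d$. If $a=1$ and $d<m$, use Example 3 in dimension $d+1$.

It remains to exclude $2+1/m$ for $m=2,3$. Suppose that this number is a slope. By Step 1 of Theorem 1, it is then the only slope. Hence $A$ is nilpotent and $v(\det(t^{-2}E))=1$. The latter equality forces $A$ to have rank $m-1$ over $\mathbb F$. By (14), $\ker A=\mathbb Fe$.

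We first show that $\ker A^2$ contains no nonzero constant vector. Polarizing $\operatorname{tr}A=0$ gives $\operatorname{tr}L_{e\circ w}=\operatorname{tr}(L_eL_w)$. For $w\in\mathbb R^m$, the vector field $e\mapsto Aw$ therefore has divergence
$$\frac12\operatorname{tr}\big(2L_wL_e-L_{e\circ w}-L_eL_w\big)=0.$$
If $A^2w=0$, then $Aw=\lambda(e)e$ for a linear form $\lambda$. This field has divergence $(m+1)\lambda$, so $\lambda=0$. Thus $w\in\mathbb Fe$, which for a constant vector means $w=0$.

For $m=2$ we have $A^2=0$, a contradiction.

Let $m=3$. The plane $\Pi=\ker A^2=\operatorname{im}A$ contains $e$. Choose a normal vector $\nu$ to $\Pi$ whose entries are coprime homogeneous polynomials of the same degree. Since $\nu\cdot e=0$, the Koszul relations for $e_1,e_2,e_3$ give $\nu=e\times b$. Here $b$ is a homogeneous polynomial vector of some degree $d\ge0$, and $0\ne b\in\Pi$.

For every $w$, the vector $e\times Aw$ is a multiple of $\nu$, say
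$$e\times Aw=(\beta\cdot w)\,\nu.$$
By Gauss's lemma, $\beta$ has homogeneous polynomial entries of degree $2-d$. It is nonzero because $A$ has rank two. Since $A\Pi\subseteq\mathbb Fe$, the vector $\beta$ is normal to $\Pi$, and so it is a polynomial multiple of $\nu$. Hence $2-d\ge d+1$, which gives $d=0$. Then $b$ is a nonzero constant vector in $\ker A^2$, again a contradiction. □

The dimension bounds the denominator of the gain. The next result shows that it does not bound the period.

**Corollary 1** *Let $(u_q)$ be a real sequence, not identically zero, satisfying*
$$u_{q+d}=c_{d-1}u_{q+d-1}+\dots+c_0u_q,\qquad c_0\ne0.$$
*There is an explicit polynomial system in $\mathbb R^{2d+3}$, with a simple zero at the origin, on which method (2), (3) has the orders*
$$\rho_q=\begin{cases}4+3q,&u_q\ne0,\\5+3q,&u_q=0.\end{cases}$$
*Its coefficients are rational if the recurrence and its initial values are rational.*

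*Proof* Let $C$ be the companion matrix of the recurrence, and let $D=\operatorname{diag}(1,s,\dots,s)$. Apply Lemma 1 with
$$B=s^3DCD^{-1},\qquad\xi=s^4D(u_0,\dots,u_{d-1})^T.$$
Then
$$B^q\xi=s^{4+3q}(u_q,\ su_{q+1},\ \dots,\ su_{q+d-1})^T.$$
Since $C$ is invertible, no $d$ consecutive terms of the sequence vanish. The formula for $\rho_q$ follows. □

Taking $u_q=\sin(\pi q/T)$ shows that every period $T\ge2$ occurs in $\mathbb R^7$, with gain three.

The corollary also has an algorithmic consequence. The Skolem problem asks whether a given integer linear recurrence sequence has a zero term [10]. It reduces to deciding whether a given polynomial system with rational coefficients has order exactly $4+3q$ at the origin for every $q$.

**Remark**

(a) The test system (47) of [14] has the form $F(x)=x-\mathbf 1+\phi(x)s$, with a scalar function $\phi$ and a fixed vector $s$. One Newton step lands on the line $\mathbf 1+\mathbb Rs$, and all later steps remain there. On that line the method is the scalar method. This explains why the computed orders in [14] agree with $4+3q$.

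(b) The proof of Theorem 1 uses only (8), $v(E)>0$ and $\rho_0>0$. Its dichotomy therefore holds for every smooth frozen operator with $\psi(x^*)=F'(x^*)^{-1}$, including that of Shamanskii, with $\gamma\ge1$ in place of $\gamma\ge2$.

(c) We have not decided whether $2+1/m\in\Gamma_m$ for $m\ge4$. By the proof of Theorem 4, this would require a commutative product on $\mathbb R^m$ for which $L_{e\circ e}-L_e^2$ is nilpotent of rank $m-1$ for generic $e$. By Example 3, the value is always attained in dimension $m+1$.
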